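# The Minimax Exponent for Tracking the Minimum of a Function with Hölder Gradient under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—A function on $\mathbb R^d$ is measured with noise at two points per round, and its minimum point moves by at most $A$ per round. The function satisfies a one-point strong convexity condition, and its gradient is locally Hölder with exponent $\rho\in(0,1]$. The difference of the two noises has a conditional moment of order $p\in(1,2]$ and need not be centered or independent in time. For known parameters, we construct a search algorithm whose asymptotic mean-square error is at most of order $A^{q(1+\rho)/(1+\rho+q)}$, up to logarithms, as $A\to0$. Here $q=1-1/p$ if the conditional mean of the noise difference does not depend on the trial point, and $q=1/2$ if its conditional law does not. If the Hölder constant is at least four times the convexity constant, this exponent is minimax for every fixed $d\ge2$, whereas for $d=1$ the minimax exponent is $2q/(2+q)$ for all $\rho$.

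*Keywords*: tracking, gradient-free methods, randomization, Hölder gradient, heavy tails, minimax lower bounds

## 1. INTRODUCTION

In adaptive control and online learning one often has to follow the minimum point of a changing function using only its noisy values. Search methods for a fixed function go back to Kiefer and Wolfowitz [2]. Randomized versions, which need only one or two measurements per step, are due to Granichin [3], Polyak and Tsybakov [4], and Spall [5]. With constant step sizes they track a drifting minimum under almost arbitrary noise when the gradient is Lipschitz [6, 7].

Building on [8], Akinfiev, Granichin, and Tarasova [1] considered tracking with a Hölder gradient and noise of possibly infinite variance. Their Theorem 1 asserts that the moment of order $1+\rho$ of the error is asymptotically bounded. With the constants given there, the bound does not tend to zero with the drift rate $A$, and no lower bound is given. The attainable accuracy therefore remained unknown.

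The closest quantitative results concern regret for convex losses under centered light-tailed noise [9, 10]. For strongly convex losses, the path-length bound of Liu et al. [10] gives a time-averaged squared error of order $A^{1/3}$, up to logarithms. One can also restart a method with square-root regret [11–15] at regular intervals. For convex losses and light tails this leads to the balance (2) below with $q=1/2$, and we do not claim that special case of the upper bound as new. Lower bounds on regret do not settle our question, because a point very close to the minimum can have a large loss if the function is steep in some direction.

This paper determines the exponent of $A$ in the minimax tracking error. The main points are as follows.

1. The upper bound holds on all of $\mathbb R^d$, at every sufficiently late instant, and under a one-point condition instead of convexity. It controls the mean-square error even when the noise has infinite variance.
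2. Heavy tails do not change the exponent if the law of the noise does not depend on the trial point. A related effect is known for symmetric noise [16]; here no symmetry is needed.
3. For $d\ge2$, $\rho<1$, and a Hölder constant at least four times the convexity constant, we prove a matching lower bound for all algorithms. It exceeds the scalar rate by a power of $1/A$, because small oscillations of one coordinate of the minimum point can conceal a much larger displacement of another.

Several ingredients are borrowed. The main recursion is a Gaussian exponential-weights method [17], in the spirit of the kernel and second-order methods [11–15]. Adapting the width of smoothing for star-convex functions appears in [18]. Nonlinear processing of observations and the use of medians are classical [19, 20]. The lower bound uses priors with matching moments [21] and rarely informative observations [22]. A nuisance parameter that hides the minimum point is used in [23] for a stationary problem in high dimension.

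## 2. STATEMENT OF THE PROBLEM

In round $n=1,2,\dots$ the algorithm chooses a base point $x_n'$ and a trial point $x_n$ and observes

$$y_n'=f_n(x_n')+v_n',\qquad y_n=f_n(x_n)+v_n. \tag{1}$$

It then outputs an estimate $\hat\theta_n$ of the minimum point $\theta_n$ of the differentiable function $f_n$.

The $\sigma$-algebra $\mathcal F_{n-1}$ contains everything that precedes round $n$, including $f_n$. The points are chosen from past observations and fresh random numbers. Put $\zeta_n=v_n-v_n'$. Vector norms are Euclidean. We fix $\rho\in(0,1]$, $p\in(1,2]$, $\mu,M,\sigma>0$, and $D\ge0$, and assume the following for all $n$.

**(A)** *One-point strong convexity:* $\langle\nabla f_n(x),x-\theta_n\rangle\ge\mu\|x-\theta_n\|^2$ for all $x$.

**(B)** *Hölder gradient:* $\|\nabla f_n(x)-\nabla f_n(x')\|\le M\|x-x'\|^\rho$ whenever $\|x-x'\|\le1$.

**(C)** *Bounded drift:* $\|\theta_{n+1}-\theta_n\|\le A$, and $\theta_1$ is an unknown nonrandom point.

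**(D)** *Moment of the noise:* whenever $\|x_n-x_n'\|\le1$,

$$\mathbb E\{|\zeta_n|^p\mid\mathcal F_{n-1},x_n',x_n\}\le(\sigma+D\|x_n'-\theta_n\|)^p.$$

We also assume one of the following two conditions, which determines the number $q$.

**(E1)** The conditional mean of $\zeta_n$ given $\mathcal F_{n-1},x_n',x_n$ does not depend on $x_n$. In this case $q=1-1/p$.

**(E2)** The conditional law of $\zeta_n$ given $\mathcal F_{n-1},x_n',x_n$ does not depend on $x_n$. In this case $q=1/2$.

Condition (E2) implies (E1). It holds for every deterministic noise sequence and for every additive noise that is independent of the trial perturbation.

**Definition 1.** The *minimax tracking error* is

$$\mathcal R(A)=\inf\,\sup\,\varlimsup_{n\to\infty}\mathbb E\|\hat\theta_n-\theta_n\|^2.$$

The infimum is over all algorithms. The supremum is over all problems satisfying (A)–(D) and the chosen condition (E1) or (E2).

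**Remark 1.** One round corresponds to two time instants in [1]. Random disturbances of the function, and its change between the two measurements, are included in $\zeta_n$. For $\rho=1$, $p=2$, and bounded drift, the model of [1] then satisfies (A)–(D) and (E1) with suitable constants.

For $\rho<1$ the hypotheses of [1] have to be amended. Condition (A) there, stated in the $l_{1+\rho}$-norm, makes the gradient grow at least linearly, while the global condition (B) there allows only growth of order $\rho$. No function satisfies both. We therefore impose the Hölder condition locally and use the Euclidean form of (A), which holds for every $\mu$-strongly convex function. We also omit condition (D.b) of [1], which at $x=\theta_{n-1}$ forces $\theta_n=\theta_{n-1}$.

## 3. A RANDOMIZED SEARCH ALGORITHM

Define $N_*$ and $\varepsilon_A$ by

$$\varepsilon_A=\sigma N_*^{-q}=M(AN_*)^{1+\rho},\qquad\text{so that}\qquad \varepsilon_A=M^{\frac q{1+\rho+q}}\,(\sigma A^q)^{\frac{1+\rho}{1+\rho+q}}. \tag{2}$$

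Let $R$ be the largest number with $4R\le1$, $M(4R)^{1+\rho}\le\sigma$, and $4DR\le\sigma$. Put

$$N=\lceil N_*\rceil,\quad \Lambda=8d\ln\frac1A,\quad \tau=\frac\Lambda N,\quad \beta=\frac1{3\sqrt\Lambda},\quad \eta=\frac1{4000\Lambda},$$

$$K=\Big\lceil\frac2{p-1}\Big\rceil,\quad \alpha=\sqrt A,\quad R_0=\frac R{8\sqrt d},\quad h=\Big(\frac{\mu R_0}{4dM}\Big)^{1/\rho}.$$

Rounds are grouped into cycles of length $2K$. A cycle consists of $2K-1$ coarse steps followed by one fine step.

*Coarse steps.* There are $2K-1$ estimates, all starting at zero, and each is updated once per cycle by a one-sided version of the algorithm of [1]:

$$x_n'=u,\qquad x_n=u+h\Delta_n,\qquad u\leftarrow u-\frac{\alpha d}h\,\Delta_n(y_n-y_n'). \tag{3}$$

The coordinates of $\Delta_n$ are independent and equal $\pm1/\sqrt d$ with probability $1/2$.

*Fine steps.* These are grouped into stages of $N$ steps. Just before the first step of a stage, let $c$ be the coordinatewise median of the coarse estimates, and set $m=c$ and $\Sigma=(R^2/d)I$. A step consists of four operations.

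1. Draw $\xi$ uniformly from the unit ball. With $S=\Sigma^{1/2}$, measure at $x_n'=m$ and $x_n=m+\beta S\xi$.

2. Compute the bounded response

$$Y=\arctan\frac{\tau^{1/p}(y_n-y_n')}\sigma\ \ \text{under (E1)},\qquad Y=\sqrt\tau\,\arctan\frac{y_n-y_n'}\sigma\ \ \text{under (E2)}. \tag{4}$$

3. Put $\varphi=1-\|\xi\|^2$, $J=\varphi I-2\xi\xi^{\top}$, and $b=\big(2\beta\|\xi\|^2-2/\beta-(d+1)\beta\varphi\big)\xi$. Compute

$$\tilde\Sigma=S(I-2\eta YJ)^{-1}S,\qquad \tilde m=m+\eta Y\,S(I-2\eta YJ)^{-1}b. \tag{5}$$

4. Replace $(m,\Sigma)$ by

$$\Sigma_\lambda=(\tilde\Sigma^{-1}+\lambda I)^{-1},\qquad m_\lambda=c+\Sigma_\lambda\tilde\Sigma^{-1}(\tilde m-c), \tag{6}$$

where $\lambda\ge0$ is the least number for which $\|m_\lambda-c\|^2+\operatorname{tr}\Sigma_\lambda\le R^2$.

The estimate $\hat\theta_n$ is the average of the $N$ base points of the last completed stage, and is zero before the first stage ends.

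## 4. STABILIZATION AND ACCURACY OF ESTIMATES

Below, "small $A$" means $0<A\le A_0$, where $A_0$ depends only on $d,\rho,p,\mu,M,\sigma,D$.

**Theorem 1.** *Let conditions (A)–(D) and either (E1) or (E2) hold. For small $A$, the estimates of algorithm (3)–(6) satisfy*

$$\varlimsup_{n\to\infty}\mathbb E\|\hat\theta_n-\theta_n\|^2\le C_0\,d^{2+q}\Big(\ln\frac1A\Big)^{1+q}\frac{\varepsilon_A}\mu,$$

*where $C_0$ is an absolute constant.*

**Theorem 2.** *Let $d\ge2$, $\rho<1$, and $M\ge4\mu$, and choose (E1) or (E2). For small $A$ and any algorithm, there is a problem satisfying (A)–(D) and the chosen condition for which*

$$\varlimsup_{n\to\infty}\mathbb P\Big\{\|\hat\theta_n-\theta_n\|^2\ge c_0\Big(\ln\frac1A\Big)^{-21}\frac{\varepsilon_A}\mu\Big\}\ge\frac13,$$

*where $c_0>0$ is an absolute constant. In this problem the functions $f_n$ are nonrandom and $\mu$-strongly convex, and the noise is centered. In case (E2) the noise is i.i.d. Gaussian.*

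**Theorem 3.** *Let $M\ge4\mu$, choose (E1) or (E2), and fix all parameters except $A$. Then*

$$\lim_{A\to0}\frac{\ln\mathcal R(A)}{\ln A}=\begin{cases}\dfrac{q(1+\rho)}{1+\rho+q},& d\ge2,\\[2ex] \dfrac{2q}{2+q},& d=1.\end{cases}$$

For example, take the values used in the simulations of [1]: $\rho=0.35$ and additive Pareto noise with shape parameter $1.6$, symmetric or not. Conditions (D) and (E2) hold with $p=1.5$. The minimax exponent is $27/74$ for $d\ge2$ and $2/5$ for $d=1$, exactly as for Gaussian noise.

The proofs are given in the Appendix.

## 5. CONCLUSIONS

Under (A)–(D) with $M\ge4\mu$, the minimax exponent has been found for every fixed dimension, every Hölder exponent, and both noise conditions. It depends on the Hölder exponent only when $d\ge2$. It depends on the tails only when the law of the noise may depend on the trial point.

The powers of the logarithm and the dependence on $d$ are not claimed to be sharp, and the algorithm uses the parameters of the class. Random drift with only a moment bound, which [1] also allows, is not covered.

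## APPENDIX

Throughout, $A$ is small. The constants $C$ may depend on $d,\rho,p,\mu,M,\sigma,D$, but not on $A$. Conditions (A) and (B) imply $\mu\le M$ and $\|\nabla f_n(x)\|\le M(1+\|x-\theta_n\|)$.

### Proof of Theorem 1

*Step 1: Accuracy of the coarse estimates.* Let $W(e)=(\|e\|-R_0)_+^p$, and set $\theta_n=\theta_1$ for $n\le0$. Suppose that $u$ is updated in round $n$. Put $e=u-\theta_{n-2K}$, and let $e+a$ be the error of the updated estimate with respect to $\theta_n$.

We have $\mathbb E\Delta_n\Delta_n^\top=I/d$, and $\mathbb E_{\mathcal F_{n-1}}\Delta_n\zeta_n=0$ by (E1). Hence (B)–(D) and the choice of $h$ give

$$\|\mathbb E_{\mathcal F_{n-1}}a+\alpha\nabla f_n(u)\|\le\frac{\alpha\mu R_0}4+2KA,\qquad \mathbb E_{\mathcal F_{n-1}}\|a\|^p\le C\alpha^p(1+W(e)).$$

If $\|e\|\ge R_0$, then (A) and (C) give $\langle e,\nabla f_n(u)\rangle\ge(\mu-CA)\|e\|^2$. Since $A=o(\alpha)$, it follows that $\langle e,\mathbb E_{\mathcal F_{n-1}}a\rangle\le-\alpha\mu\|e\|^2/2$.

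Let $\bar e=(1-R_0/\|e\|)_+e$. The gradient of $\|\cdot\|^p$ is Hölder with exponent $p-1$, so

$$W(e+a)\le\|\bar e+a\|^p\le W(e)+p\|\bar e\|^{p-2}\langle\bar e,a\rangle+C\|a\|^p,$$

where the middle term is zero if $\bar e=0$. Therefore

$$\mathbb E_{\mathcal F_{n-1}}W(e+a)\le(1-\alpha\mu/4)W(e)+C\alpha^p. \tag{A.1}$$

Let $W_j^i$ be the value of $W$ for the $i$th estimate just after its $j$th update. Define $w_0=W(\theta_1)$ and $w_j=(1-\alpha\mu/4)w_{j-1}+C\alpha^p$. Different estimates are updated in different rounds. Applying (A.1) backwards through a cycle, we obtain, for any set $\mathcal I$ of indices,

$$\mathbb E\prod_{i\in\mathcal I}W_j^i\le\mathbb E\prod_{i\in\mathcal I}\big((1-\alpha\mu/4)W_{j-1}^i+C\alpha^p\big)\le w_j^{|\mathcal I|}.$$

The last inequality follows by expanding the product and using induction on $j$. For all large $j$ we have $w_j^K\le C\alpha^{K(p-1)}\le CA$.

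Let $\theta$ be the minimum point at the first step of a stage. If $\|c-\theta\|>s\ge R/2$, then at least $K$ coarse estimates are farther than $s/\sqrt d$ from $\theta$. Each of them has $W\ge(s/(2\sqrt d))^p$, because $2KA\le R_0$. Markov's inequality gives $\mathbb P\{\|c-\theta\|>s\}\le CAs^{-Kp}$. Since $Kp>2$, all sufficiently late stages satisfy

$$\mathbb E\big[(1+\|c-\theta\|)^2\,\mathbf 1\{\|c-\theta\|>R/2\}\big]\le CA. \tag{A.2}$$

From now on we condition on the start of a stage with $\|c-\theta\|\le R/2$. Put $\delta=112KNA$. By (2), $\delta\to0$ and $M\delta^{1+\rho}\le C\sigma N^{-q}$. The minimum points and the points measured in the fine steps all lie in the ball $\mathcal B$ with center $c$ and radius $2R$.

*Step 2: The mean response.* In Steps 2–4, $\mathbb E$ denotes expectation given the past of the current fine step, and $f$, $\theta$ are the current function and its minimum point. Put $\kappa=\tau^{1-q}/\sigma$. We claim that there is a function $g$ on $\mathcal B$ such that

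$$|\mathbb E\{Y\mid\xi\}-g(x_n)|\le9\tau,\qquad \mathbb EY^2\le27\tau, \tag{A.3}$$

$$\langle\nabla g(x),x-\theta\rangle\ge\frac{\kappa\mu}{16}\|x-\theta\|^2,\qquad \|\nabla g(x)-\nabla g(x')\|\le2\kappa M\|x-x'\|^\rho. \tag{A.4}$$

On $\mathcal B$ we have $\|\nabla f\|\le M(4R)^\rho$ and $|f(x)-f(m)|\le\sigma$. Together with (D), this gives $\mathbb E\{|y_n-y_n'|^p\mid\xi\}\le(3\sigma)^p$.

Under (E1), take $g(x)=\kappa(f(x)-f(m)+\mathbb E\zeta_n)$. Then (A.4) is immediate. The bounds (A.3) follow from $|\arctan s-s|\le|s|^p$ and $\arctan^2s\le3|s|^p$.

Under (E2), put $U_x=(f(x)-f(m)+\zeta_n)/\sigma$ and $g(x)=\sqrt\tau\,\mathbb E\arctan U_x$. Then (A.3) is immediate, and

$$\nabla g(x)=\kappa\,w(x)\nabla f(x),\qquad w(x)=\mathbb E(1+U_x^2)^{-1}.$$

By Jensen's inequality, $1\ge w(x)\ge(1+\mathbb E|U_x|)^{-2}\ge1/16$. Moreover,

$$|w(x)-w(x')|\,\|\nabla f(x')\|\le M^2(4R)^{2\rho}\|x-x'\|/\sigma\le M\|x-x'\|^\rho.$$

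This proves (A.4).

*Step 3: The Lyapunov function.* Let $s_i^2$ be the eigenvalues of $\Sigma$, and put $z=S^{-1}(\theta-m)$. We use the Kullback–Leibler divergence

$$\Phi=\mathrm{KL}\big(\mathcal N(\theta,\delta^2I)\,\|\,\mathcal N(m,\Sigma)\big)=\frac12\|z\|^2+\frac12\sum_{i=1}^d\Big(\frac{\delta^2}{s_i^2}-1-\ln\frac{\delta^2}{s_i^2}\Big).$$

At the start of the stage, $\Phi\le d\ln(R/\delta)\le\Lambda/8$. Since $\ln s\le s/2$, we always have

$$\|z\|^2\le2\Phi,\qquad \delta^2\operatorname{tr}\Sigma^{-1}\le4\Phi+2d. \tag{A.5}$$

Until the end of Step 5, assume that $\Phi\le\Lambda$. Then $\beta\|z\|\le1/2$, $\delta^2\operatorname{tr}\Sigma^{-1}\le5\Lambda$, and $\beta\delta/s_i\le1$.

Direct differentiation shows that

$$H(\xi,z):=\langle z,Jz\rangle-\operatorname{tr}J+\langle b,z\rangle=-\operatorname{div}_\xi\big[\varphi\,(1+\beta\langle\xi,z\rangle)(\xi-z/\beta)\big]. \tag{A.6}$$

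Update (5) multiplies the density of $\mathcal N(m,\Sigma)$ at each point $x$ by $\exp\{\eta YH(\xi,S^{-1}(x-m))\}$ and divides it by a normalizing constant $Z$. It therefore changes $\Phi$ by

$$X=-\eta Y\bar H+\ln Z,\qquad \bar H=H(\xi,z)+\delta^2\operatorname{tr}(J\Sigma^{-1}).$$

Since $\|J\|\le2$ and $\|b\|\le7\sqrt\Lambda$, we have $|\bar H|\le4\Lambda+2d+10\Lambda+10\Lambda\le25\Lambda$.

With $s=\eta Y$, the Gaussian integral equals

$$\ln Z=-\tfrac12\ln\det(I-2sJ)-s\operatorname{tr}J+\tfrac12s^2\langle b,(I-2sJ)^{-1}b\rangle.$$

The inequalities $0\le-\ln(1-t)-t\le t^2$ for $|t|\le1/2$ give $0\le\ln Z\le(8d+49\Lambda)s^2\le Y^2/4000$. In particular,

$$|X|\le27|Y|/4000\le1. \tag{A.7}$$

*Step 4: The mean decrease.* Write $x=m+\beta S\xi$, so that $\beta S(\xi-z/\beta)=x-\theta$. The weight $\varphi$ vanishes on the unit sphere. Hence (A.6) and integration by parts give

$$\mathbb E[g(x)H(\xi,z)]=\mathbb E\big[\varphi\,(1+\beta\langle\xi,z\rangle)\langle\nabla g(x),x-\theta\rangle\big]\ge\frac{\kappa\mu}{16(d+2)}\|m-\theta\|^2. \tag{A.8}$$

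Here we used (A.4), the bound $1+\beta\langle\xi,z\rangle\ge1/2$, the symmetry of $\xi$, and $\mathbb E\varphi=2/(d+2)$.

For the second term of $\bar H$, work in an eigenbasis of $\Sigma$. Since $J_{ii}=\partial(\varphi\xi_i)/\partial\xi_i$,

$$\mathbb E[g(x)J_{ii}]=-\beta s_i\,\mathbb E[\varphi\,\xi_i\,\partial_ig(x)].$$

The factor $\varphi\xi_i$ is odd in $\xi_i$, so we may subtract from $\partial_ig(x)$ its value at $\xi_i=0$. By (A.4), $|\mathbb E[g(x)J_{ii}]|\le2\kappa M(\beta s_i)^{1+\rho}$. Consequently,

$$\eta\,\big|\mathbb E[g(x)\,\delta^2\operatorname{tr}(J\Sigma^{-1})]\big|\le2\eta\kappa M\delta^{1+\rho}\beta^{2\rho}\sum_i\Big(\frac{\beta\delta}{s_i}\Big)^{1-\rho}\le\frac{C\tau}\Lambda. \tag{A.9}$$

Put $\Gamma=\eta\kappa\mu\|m-\theta\|^2/(16(d+2))$. Combining (A.3) with (A.7)–(A.9), we get

$$\mathbb EX\le-\Gamma+\frac{C\tau}\Lambda+\frac{25\cdot9+27}{4000}\,\tau,\qquad \mathbb EX^2\le\frac{27^3}{4000^2}\,\tau.$$

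Since $e^X\le1+X+X^2$ for $|X|\le1$, it follows that

$$\mathbb Ee^X\le\exp(-\Gamma+\tau/8). \tag{A.10}$$

*Step 5: The projection and the drift.* Operation (6) multiplies the density by $\exp(-\lambda\|x-c\|^2/2)$ and renormalizes it. The derivative of the divergence with respect to $\lambda$ is

$$\tfrac12\big(\|\theta-c\|^2+d\delta^2-\|m_\lambda-c\|^2-\operatorname{tr}\Sigma_\lambda\big).$$

It is negative below the chosen value of $\lambda$, because $\|\theta-c\|^2+d\delta^2\le R^2$. Thus after (6) the divergence is at most $\Phi+X\le2\Lambda$.

Before the next fine step, the minimum point moves by a vector $a$ with $\|a\|\le2KA=\delta/(56N)$. By (A.5), the new $z$ and $S$ satisfy $\|z\|\le2\sqrt\Lambda$ and $\|S^{-1}a\|\le3\sqrt\Lambda/(56N)$. The divergence grows by at most $\|z\|\|S^{-1}a\|+\frac12\|S^{-1}a\|^2\le\tau/8$.

Numbering the fine steps of the stage by $t$, we obtain

$$\Phi_{t+1}\le\Phi_t+X_t+\tau/8\qquad\text{whenever }\Phi_t\le\Lambda. \tag{A.11}$$

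*Step 6: The error after a stage.* By (A.10) and (A.11), the process

$$\exp\Big(\Phi_t+\sum_{j<t}\Gamma_j-\frac{(t-1)\tau}4\Big),\qquad 1\le t\le N+1,$$

stopped when $\Phi_t$ first exceeds $\Lambda$, is a nonnegative supermartingale. Its initial value is at most $e^{\Lambda/8}$. By the maximal inequality, it stays below $e^{3\Lambda/8}$ with probability at least $1-e^{-\Lambda/4}\ge1-A^2$.

On this event $\Phi_t+\sum_{j<t}\Gamma_j\le5\Lambda/8$ up to the stopping time, so the process is never stopped. Hence $\sum_{t\le N}\Gamma_t\le\Lambda$, which gives

$$\frac1N\sum_{t=1}^N\|m_t-\theta_t\|^2\le\frac{16(d+2)\tau}{\eta\kappa\mu}\le64000\,(d+2)\Lambda^{1+q}\frac{\varepsilon_A}\mu. \tag{A.12}$$

The average of the $m_t$ is used during the next stage, and the drift over two stages is at most $\delta$. On the event above, its squared error is at most twice the bound (A.12) plus $2\delta^2$. Here $\delta^2\le\delta^{1+\rho}\le C\varepsilon_A$.

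In every case, including $\|c-\theta\|>R/2$, the average lies within $R$ of $c$. By (A.2), all remaining events contribute at most $CA$ to the mean-square error. Both $CA$ and $C\varepsilon_A$ are $o(\Lambda^{1+q}\varepsilon_A)$. The theorem follows. $\square$

### Proof of Theorem 2

In this proof $C$, $c_1$, and $c_2$ are absolute constants, with $c_1$ and $c_2$ sufficiently small. Put $N=\lceil N_*\rceil$ and

$$k=\Big\lceil2\ln\frac1A\Big\rceil,\quad \nu=4k^2,\quad \gamma_0=c_2\nu^{-5},\quad \varepsilon=\frac{c_1\sigma N^{-q}}k,\quad r=\sqrt{\frac\varepsilon\mu},\quad \delta=\frac{NA}8.$$

Since $\rho<1$, relation (2) gives $\delta\le r\le1$.

*Step 1: A family of functions.* Fix a $C^2$ function $\ell$ supported in an interval $[-\ell_0,\ell_0]$ with $\ell_0\ge2$, such that $\ell(t)=t$ for $|t|\le1$ and $|\ell''|\le1/4$.

By Markov's polynomial inequality, the Chebyshev polynomials $T_\nu$ and $U_{\nu-1}$ and their first two derivatives are bounded by $\nu^5$ on $[-1,1]$. Continue them outside $[-1,1]$ by their second-order Taylor polynomials at $\pm1$, multiplied by a fixed cutoff. We obtain functions $\bar T,\bar U$ supported in $[-2,2]$ with $C^2$-norms at most $C\nu^5$. For an angle $\vartheta$, define

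$$G_\vartheta(t)=\cos(\nu\vartheta)\,\bar T(t)+\sin\vartheta\,\sin(\nu\vartheta)\,\bar U(t).$$

Then $G_\vartheta(\cos\vartheta)=\cos^2(\nu\vartheta)+\sin^2(\nu\vartheta)=1$.

Introduce the scaled coordinates $z_1=x^{(1)}/r$ and $z_2=x^{(2)}/\delta$. For $\chi=\pm1$ and $0\le\gamma\le\gamma_0$, put

$$\Psi=-2\cos\vartheta\;\ell(z_2)-2\gamma\chi\,\ell(z_1)\,G_\vartheta(z_2)+\gamma^2G_\vartheta(z_2)^2. \tag{A.13}$$

As a function of $(z_1,z_2)$, it satisfies $|\Psi|+\|\nabla\Psi\|\le C$ and $\|\nabla^2\Psi\|\le1$, and it vanishes for $|z_2|\ge\ell_0$.

Let $V(t)=t^2$ for $|t|\le\ell_0$ and $V(t)=2\ell_0|t|-\ell_0^2$ otherwise. Define

$$f^0(x)=\mu\|x\|^2+(\varepsilon-\mu\delta^2)V(z_2),\qquad f=f^0+\varepsilon\Psi.$$

In the strip $|z_2|<\ell_0$ we have $f=\varepsilon(z_1^2+z_2^2+\Psi)+\mu\sum_{i\ge3}(x^{(i)})^2$, so $\nabla^2f\succeq\mu I$ because $\delta\le r$. Outside the strip, $\nabla^2f=2\mu I$. Since $f\in C^1$, it is $\mu$-strongly convex.

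The gradient of $f-\mu\|x\|^2$ is bounded by $C\varepsilon/\delta$ and has Lipschitz constant $C\varepsilon/\delta^2$. Its Hölder constant is therefore at most $C\varepsilon/\delta^{1+\rho}\le CM/k\le M/2$. Since $2\mu\le M/2$, condition (B) holds.

For $|z_1|,|z_2|\le1$,

$$z_1^2+z_2^2+\Psi=\big(z_1-\gamma\chi G_\vartheta(z_2)\big)^2+(z_2-\cos\vartheta)^2-\cos^2\vartheta.$$

Hence the minimum point of $f$ is

$$\theta=(\chi\gamma r,\ \delta\cos\vartheta,\ 0,\dots,0). \tag{A.14}$$

*Step 2: The motion.* Divide time into blocks of $N$ rounds. Assign independent uniform angles to the block boundaries. Within a block, $\vartheta$ moves at constant speed along the shorter arc between its two boundary angles.

Group the blocks into periods, each with its own independent uniform sign $\chi$. In the first $k$ blocks of a period, $\gamma=0$. In the next $\lceil1/A\rceil$ blocks it rises linearly to $\gamma_0$, and in as many further blocks it returns linearly to zero. By (A.14), the drift per round is at most $A/2+\pi\delta/N\le A$.

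*Step 3: The noise.* Put $\omega=1/N$ in case (E1) and $\omega=1$ in case (E2), and let $s=\sigma\omega^{-1/p}/8$. A measurement at $x$ returns

$$y=f^0(x)+\iota s\,(a+w),\qquad a=\frac{\varepsilon\Psi}{\omega s},$$

where $\iota\sim\mathrm{Bernoulli}(\omega)$ and $w\sim\mathcal N(0,1)$ are drawn independently for each measurement. In both cases

$$\omega Na^2\le C(\varepsilon N^q/\sigma)^2\le\frac1{4k^2}, \tag{A.15}$$

and in particular $|a|\le1/(2k)$.

The noise $y-f(x)=\iota s(a+w)-\omega sa$ is centered, and its $L^p$-norm is at most $3\sigma/8$. Thus (D) and (E1) hold. For $\omega=1$ the noise equals $sw$, so (E2) holds.

Let $\mathbb P_0$ be the law of the observations when $a\equiv0$, and reveal the variables $\iota$ to the algorithm. For fixed angles and sign, the log-likelihood ratio of block $i$ with respect to $\mathbb P_0$ is

$$\lambda_i=\sum\iota\Big(a\,\frac{y-f^0(x)}s-\frac{a^2}2\Big),$$

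where the sum is over the $2N$ measurements of the block.

Under $\mathbb P_0$, the conditional exponential moment of order $\pm k$ of one summand is $1+\omega(e^{(k^2\mp k)a^2/2}-1)\le e^{2\omega k^2a^2}$. By (A.15), conditionally on any past,

$$\mathbb E_0\,e^{k|\lambda_i|}\le2e<6. \tag{A.16}$$

*Step 4: Expansion of the likelihood.* Consider one period up to the round in which $\gamma=\gamma_0$. Number its blocks $1,\dots,B$, where $B=k+\lceil1/A\rceil$, and denote the boundary angles by $\Theta_0,\dots,\Theta_B$. Condition on the random numbers of the algorithm and on everything before the period, including $\Theta_0$. Write

$$e^{\lambda_i}=\frac12+Q_i+E_i,\qquad Q_i=\sum_{j=0}^{k-1}\frac{\lambda_i^j}{j!}-\frac12.$$

The remainder satisfies $|E_i|\le|\lambda_i|^ke^{|\lambda_i|}/k!\le(k-1)^{-k}e^{k|\lambda_i|}$. Also, since $\mathbb E_0e^{\lambda_i}=1$,

$$\mathbb E_0\big|e^{\lambda_i}-\tfrac12\big|\le\tfrac12+\mathbb P_0\{\lambda_i<-\ln2\}.$$

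Put $\varsigma=12\cdot2^{-k}$. By (A.16), conditionally on any past,

$$\mathbb E_0|E_i|\le\varsigma,\qquad \mathbb E_0|Q_i|\le\tfrac12+\varsigma.$$

Expand the likelihood $\prod_{i\le B}(\frac12+Q_i+E_i)$ into $3^B$ terms. Call a term *regular* if it contains no factor $E_i$ and no $k$ consecutive factors $Q_i$. By successive conditioning, the other terms have total $L^1(\mathbb P_0)$-norm at most

$$B\big[\varsigma+(\tfrac12+\varsigma)^k\big](1+2\varsigma)^B. \tag{A.17}$$

This tends to zero as $A\to0$, because $B\le2/A$ and $2^{-k}\le A^{4/3}$.

*Step 5: Regular terms carry no information about the sign.* Fix the observations, which also fixes all measurement points. We show that the average of a regular term over $\Theta_1,\dots,\Theta_B$ does not depend on $\chi$.

Split the factors $Q_i$ of the term into maximal runs of consecutive indices. A run $i,\dots,i'$ involves only the angles $\Theta_{i-1},\dots,\Theta_{i'}$. Different runs involve disjoint sets of angles, so the average factorizes. A run that contains block 1 lies in the first $k$ blocks, where $\gamma=0$, and so does not depend on $\chi$.

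For any other run, adding a common angle $\psi$ to all its boundary angles preserves their law and replaces $\vartheta$ by $\vartheta+\psi$ throughout the run. By (A.13), each value of $\Psi$ then becomes a linear combination of the expressions

$$\chi^l\,e^{\mathrm i(l\nu+j)\psi},\qquad l,j\in\mathbb Z,\quad |j|\le2,$$

with coefficients that do not depend on $\chi$ or $\psi$.

Each $Q_i$ is a polynomial of degree at most $2(k-1)$ in the values of $\Psi$, and the run has at most $k-1$ blocks. The product over the run is therefore a combination of the same expressions with $|j|\le4(k-1)^2<\nu$. Averaging over $\psi$ keeps only those with $l\nu+j=0$. This forces $l=0$, so the average does not depend on $\chi$.

*Step 6: The estimation error.* By Step 5, the total variation distance between the laws of the observations for $\chi=1$ and $\chi=-1$ is at most (A.17), and hence at most $1/3$.

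When $\gamma=\gamma_0$, the first coordinate of the minimum point is $\chi\gamma_0r$. Any estimate therefore has error at least $\gamma_0r$ with probability at least $1/3$, averaged over the angles and signs. This holds in every period. By the reverse Fatou lemma, some fixed realization of the angles and signs satisfies

$$\varlimsup_{n\to\infty}\mathbb P\{\|\hat\theta_n-\theta_n\|\ge\gamma_0r\}\ge1/3.$$

Finally, $\gamma_0^2r^2=c_1c_2^2\,\nu^{-10}k^{-1}\sigma N^{-q}/\mu\ge c_0(\ln(1/A))^{-21}\varepsilon_A/\mu$. $\square$

### Proof of Theorem 3

For $d\ge2$ and $\rho<1$, apply Theorems 1 and 2. It remains to prove a lower bound with exponent $2q/(2+q)$, which covers both $\rho=1$ and $d=1$, and an upper bound for $d=1$. In both parts take $N=\lceil A^{-2/(2+q)}\rceil$. Then $N^{-q}\le(AN)^2$, and both quantities have order $A^{2q/(2+q)}$.

*Step 1: The lower bound.* Define $k,\varepsilon,r$ and the noise as in the preceding proof, but with

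$$f^0=\mu\|x\|^2,\qquad \Psi=-2\gamma\chi\,\ell(z_1).$$

Then $\mu I\preceq\nabla^2f\preceq3\mu I$, and the minimum point is $(\chi\gamma r,0,\dots,0)$ for $0\le\gamma\le1$. In each period, let $\gamma$ rise linearly from 0 to 1 in one block and return in the next. Condition (C) holds because $r\le AN$.

By (A.16), $\mathbb E_0|e^{\lambda_1}-1|\le\mathbb E_0|\lambda_1|e^{|\lambda_1|}\le6/(k-1)\to0$. Step 6 of the preceding proof gives $\mathcal R(A)\ge r^2/3$, as required.

*Step 2: The upper bound for $d=1$.* Keep the coarse steps and the response (4), with $\tau=\Lambda/N$. A stage now has $\lceil4\ln(1/A)\rceil$ phases of $N$ fine steps and starts from the interval $[c-R,c+R]$.

In a phase whose interval has midpoint $m$ and length $l$, measure at $m$ and $m+l\xi/8$. Discard the right quarter of the interval if $\sum Y\xi>0$, and the left quarter otherwise. The output is the midpoint of the final interval, whose length is at most $A$.

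Let $\theta$ be the minimum point at the start of the stage, and suppose that $|c-\theta|\le R/2$. Put $l_*=\Lambda^2AN$. If $l\ge l_*$, the drift over the stage is at most $l/16$. If, in addition, $\theta$ lies in the right quarter, then (A.4) gives $g'\le-\kappa\mu l/256$ at all trial points. By (A.3),

$$\mathbb E[Y\xi]\le-\frac{\kappa\mu l^2}{6144}+9\tau,\qquad\text{where}\quad \kappa l^2\ge\frac{\Lambda^{4-q}\tau}\sigma.$$

Together with $\mathbb EY^2\le27\tau$, this gives $\mathbb Ee^{Y\xi/2}\le e^{-\tau}$ at each step. The right quarter is thus discarded with probability at most $e^{-\Lambda}=A^8$. The left quarter is treated symmetrically.

With probability at least $1-A^2$, the point $\theta$ therefore stays in the interval until its length falls below $l_*$. The output is then within $2l_*$ of the minimum point throughout the next stage. Together with (A.2), this yields $\mathcal R(A)\le4l_*^2+CA\le C\Lambda^4A^{2q/(2+q)}$. $\square$
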